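# The Sample Complexity of Robust Mean Testing with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing whether a high-dimensional mean vanishes is much cheaper than estimating it: a mean of norm $\alpha$ in $\mathbb R^d$ is detected from about $\sqrt d/\alpha^2$ observations. A major obstacle is that data can be both heavy-tailed and contaminated, while the optimal sample size under adversarial contamination has been known only for Gaussian data. In this paper we determine it, up to one logarithmic factor, for distributions with $p\ge 2$ bounded moments in every direction. When an $\varepsilon$ fraction of the sample is replaced, it is
$$
\frac{\sqrt d}{\alpha^2}+\frac{d\,\varepsilon^2}{\alpha^{4+2/(p-1)}}+\varepsilon\Big(\frac{\sqrt d}{\alpha^2}\Big)^{p/(p-1)}.
$$
Under bounded covariance this reduces to $\sqrt d/\alpha^2+d\varepsilon/\alpha^4$, which is tight up to constants. On the method side, the test trims a U-statistic, has a polynomial-time version when $\varepsilon\lesssim\alpha^2$, and yields a nearly optimal private test. On the theory side, we prove that all three terms are necessary, and that the last one can dominate if and only if $p<3$.

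## 1 Introduction

Let $X_1,\ldots,X_n\in\mathbb R^d$ be independent copies of a random vector $X$ with mean $\mu$. For a fixed $p\geq 2$, we assume only that
$$
\mathbb E|\langle X-\mu,u\rangle|^p\le 1\quad\text{for every unit vector }u. \tag{1}
$$
For $p=2$ this says that the covariance is at most the identity. An adversary inspects the sample and replaces at most $\varepsilon n$ points by arbitrary vectors. From the resulting data $x_1,\ldots,x_n$ we wish to decide between
$$
H_0:\mu=0,\qquad H_A:\|\mu\|\ge\alpha .
$$
A test is *successful* if it errs with probability at most $1/3$, for every distribution in either hypothesis and every adversary.

Without contamination, the optimal sample size is of order $\sqrt d/\alpha^2$, attained by summing the inner products of distinct observations [3, 4, 6]. Contamination changes the picture even for Gaussian data with identity covariance. Diakonikolas, Kane and Stewart [8] showed that order $d$ observations may be needed. Canonne, Hopkins, Li, Liu and Narayanan [5], following work on private testing [14], established the sample size $\sqrt d/\alpha^2+d\varepsilon^2/\alpha^4$ up to logarithmic factors, with an efficient test.

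Beyond the Gaussian model, testing is much less understood than estimation. Under (1), the optimal estimation error is $\sqrt{d/n}+\varepsilon^{1-1/p}$ (see [15] and the references there), so testing by estimation costs $d/\alpha^2$ observations. A median of U-statistics [11] over order $\varepsilon n$ blocks tolerates the outliers, but its error bound for $\|\mu\|^2$ is of order $\varepsilon\sqrt d$ however large $n$ is. Wang, Oliveira and Gouleakis [18] treat the class (1) when the distribution is truncated, so that no points are inserted. Tang, Chen, Li and Yu [16] combine heavy tails with contamination in change point detection, and observe that the theory of robust mean testing is largely confined to Gaussian-type models. To our knowledge, the optimal sample size under (1) was not known for any $p$, including $p=2$.

In this paper we determine it for every $p\geq 2$. Write $p'=p/(p-1)$ and
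$$
N_1=\frac{\sqrt d}{\alpha^2},\qquad N_2=\frac{d\,\varepsilon^2}{\alpha^{2+2p'}},\qquad N_3=\varepsilon\Big(\frac{\sqrt d}{\alpha^2}\Big)^{p'} .
$$
We give a test that succeeds with order $N_1+N_2\log(\alpha^{p'}/\varepsilon)+N_3$ observations. It needs no symmetry, no independence between coordinates, and no knowledge of the covariance.

On the theory side, we prove that every test needs order $N_1+N_2+N_3/\log(1/\varepsilon)$ observations. The term $N_2$ exceeds its Gaussian counterpart by the factor $\alpha^{-2/(p-1)}$, because a rare component of the distribution can cancel the mean of the rest. The term $N_3$ arises because the evidence against the null can be concentrated in a few large inner products. To prove that it is necessary, we mix kernels with a centered chi-square shape over many scales.

The Appendix collects the standard inequalities we use and all proofs. Throughout, $c$ and $C$ are positive constants that depend only on $p$ and may change between occurrences.

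## 2 Method

We work in the range
$$
0<\alpha\le c_p,\qquad 0<\varepsilon\le c_p\,\alpha^{p'}, \tag{2}
$$
where $c_p$ is a sufficiently small constant. The second condition is necessary up to its constant (Section 3.2). Put
$$
N^+=N_1+N_2\log(\alpha^{p'}/\varepsilon)+N_3,\qquad m=\lfloor\varepsilon n\rfloor,\qquad R=4000\sqrt d\,\alpha^{-1/(p-1)} .
$$

### 2.1 The Trimmed Inner-Product Test

Given vectors $y_1,\ldots,y_n$, let $G$ be their Gram matrix with the diagonal set to zero. For $S\subseteq[n]$, let $G_S$ be the principal submatrix on $S$, and define
$$
U(S)=\sum_{i,j\in S}G_{ij},\qquad r_i(S)=\sum_{j\in S}G_{ij}.
$$
The test accepts when some large subsample has a small value of $U$ that stays small under further deletions.

**Algorithm 1 (Trimmed test).**

1. Reject if at least half of the $x_i$ have norm above $R/4$.
2. Set $y_i=x_i\mathbf 1\{\|x_i\|\le R\}$.
3. Compute $T=\min_{|S|\ge n-m}\ \max_{S'\subseteq S,\ |S\setminus S'|\le m}U(S')$.
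4. Reject if and only if $T\ge n^2\alpha^2/2$.

**Theorem 1.** *Assume (1), (2) and $n\ge CN^+$. Under either hypothesis, with probability at least $4/5$, Algorithm 1 is correct on every data set that differs from $X_1,\ldots,X_n$ in at most $\varepsilon n$ points.*

### 2.2 Fast Computation

Step 3 searches over exponentially many subsets. It can be replaced by a spectral filter [7] on the Gram matrix, followed by removal of the largest row sums. This two-stage design was used for Gaussian data in [5]. Set $\Theta=\alpha^2n/(100\varepsilon)$.

**Algorithm 2 (Filtered test).**

1. Perform steps 1 and 2 of Algorithm 1. Set $S=[n]$ and give every index the score $0$.
2. While $\|G_S\|_{\rm op}>\Theta$, take a unit eigenvector $u$ of $G_S$ whose eigenvalue has the largest modulus. Raise the scores in proportion to $u_i^2$ until one reaches $1$, and delete from $S$ the indices with score $1$.
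3. Reject if more than $10m$ indices have been deleted.
4. Remove from $S$ the $2m$ indices with the largest $|r_i(S)|$, and call the result $S^*$.
5. Reject if and only if $U(S^*)\ge n^2\alpha^2/2$.

**Theorem 2.** *Assume (1), (2), $\varepsilon\le c\alpha^2$ and $n\ge CN^+\log(2nd)$. Then the conclusion of Theorem 1 holds for Algorithm 2, which uses at most $n$ eigenvector computations.*

For $p=2$, the condition $\varepsilon\le c\alpha^2$ covers the whole range in which testing is possible, up to a constant.

### 2.3 Private Testing

A randomized test is $\eta$-differentially private if changing one observation multiplies the probability of each decision by at most $e^{\eta}$. The known link between robustness and privacy [1, 2] gives the following heavy-tailed counterpart of the Gaussian result in [14].

**Corollary 3.** *Let $\alpha\le c_p$ and $0<\eta\le1$. Under (1) and without contamination, the smallest sample size of a successful $\eta$-differentially private test is*
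$$
\frac{\sqrt d}{\alpha^2}+\frac{d^{1/3}}{\eta^{2/3}\alpha^{(2+2p')/3}}+\frac{d^{p'/4}}{\eta^{1/2}\alpha^{p'}}+\frac1{\eta\,\alpha^{p'}},
$$
*up to a factor logarithmic in $d/(\alpha\eta)$.*

## 3 Supporting Theory

### 3.1 Stability under Deletion

Both algorithms rest on a bound for how far $U$ can move when a small fraction of a clean sample is deleted.

**Theorem 4.** *Let $V_1,\ldots,V_n\in\mathbb R^d$ be i.i.d. with mean zero, satisfy (1), and have $\|V_i\|\le R$. For $0<\gamma\le1$, put $L=\log\big(e+\gamma^{-1}(\sqrt d/R)^p\big)$. The statistic $U$ formed from the $V_i$ satisfies*
$$
\frac1{n^2}\,\mathbb E\max_{|S|\ge(1-\gamma)n}|U(S)|\le C\Big\{\frac{\sqrt d}{n}+\gamma R\sqrt{\frac Ln}+\sqrt d\Big(\frac\gamma n\Big)^{1/p'}+\gamma^{2/p'}\Big\}.
$$

For $\gamma\asymp\varepsilon$, comparing the first three terms with $\alpha^2$ gives the three terms of $N^+$. The last term gives the second condition in (2).

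### 3.2 Matched Pairs and Lower Bounds

Our lower bounds couple a null sample with an alternative sample so that few points differ, as in private testing [1, 14]. Let $K_p\geq1$ be a sufficiently large constant.

**Definition.** Two priors $\Pi_0,\Pi_1$ on distributions form a *matched pair at level $a$* for $(n,\varepsilon)$ if the following hold.

1. With probability at least $0.9$, a law drawn from $\Pi_0$ has mean zero and $\sup_{\|u\|=1}\|\langle X,u\rangle\|_{L^p}\le K_p$.
2. With probability at least $0.9$, a law drawn from $\Pi_1$ obeys the same moment bound and has $\|\mu\|\ge a/K_p$.
3. The two samples obtained by drawing a law from the prior and then $n$ points from that law can be coupled to differ in at most $\varepsilon n/20$ points on average.

A matched pair at level $a=2K_p^2\alpha$ rules out a successful test (Appendix B.7). The simplest one compares the point mass at zero with the law that moves mass $q=a^{p'}$ to $q^{-1/p}e_1$. This pair is matched for every $n$ once $\varepsilon\ge20a^{p'}$, which explains (2).

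In the next three theorems, $0<a\le1/2$. The first hides whether a rare component cancels or doubles the mean of the bulk.

**Theorem 5.** *A matched pair at level $a$ exists whenever $n\le c\,d\varepsilon^2/a^{2+2p'}$.*

The second uses an alternative with finitely many atoms, which reveals itself only through repeated observations.

**Theorem 6.** *If $a^2\le d^{1-p/2}$, a matched pair at level $a$ exists whenever $n\le c\,\varepsilon(\sqrt d/a^2)^{p'}$.*

The restriction on $a$ is vacuous for $p=2$. For $p>2$ and larger $a$, the moment bound forbids atoms heavy enough to carry the signal. We then start from many small positive inner products, and add mean-zero skewed inner products at all larger scales. Their asymmetries telescope, so the law of an inner product is symmetric except for a mass small enough for the adversary to remove.

**Theorem 7.** *Let $\varepsilon\le c$, and put $\ell=\log(1/\varepsilon)$, $d_1=d/\ell$, $\pi=(a^2/\sqrt{d_1})^{p'}$ and $\lambda=a^2/\pi$. If $d_1\geq1$ and $\varepsilon d\le\lambda<d_1$, a matched pair at level $a$ exists whenever $n\le c\,\varepsilon/\pi$.*

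### 3.3 Optimal Sample Size and the Third Moment

Together, these constructions cover the whole range (2).

**Theorem 8.** *For every $p\ge2$, every $d\geq1$, and all $\alpha,\varepsilon$ satisfying (2), the smallest sample size $n^*$ of a successful test obeys*
$$
c\Big\{N_1+N_2+\frac{N_3}{\log(1/\varepsilon)}\Big\}\le n^*\le C\Big\{N_1+N_2\log\frac{\alpha^{p'}}{\varepsilon}+N_3\Big\}.
$$

The two sides differ by a factor of at most $C\log(1/\varepsilon)$.

**Corollary 9.** *Assume (2).*

1. *If $p=2$, then $n^*\asymp\sqrt d/\alpha^2+d\varepsilon/\alpha^4$.*
2. *If $p\ge3$, then $N_3\le\sqrt{N_1N_2}$, so $n^*$ is of order $N_1+N_2$ up to the factor $\log(\alpha^{p'}/\varepsilon)$.*
3. *If $2\le p<3$, then $n^*$ can exceed $N_1+N_2$ by a power of $d$.*

For example, fix $\alpha$ and take $\varepsilon=d^{-1/4}$. Up to logarithms, Gaussian data and data with three moments both need $d^{1/2}$ observations. The requirement rises to $d^{7/12}$ for $p=5/2$ and to $d^{3/4}$ for $p=2$, while testing by estimation uses $d$.

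## 4 Discussion

This paper identifies the polynomial dependence of robust mean testing on the dimension, separation and contamination, for every number of moments $p\geq2$. With three moments the cost of contamination is quadratic in $\varepsilon$, as for Gaussian data. With two moments it is linear, and in between both behaviors occur.

Two questions remain. For $p>2$ our bounds leave a logarithmic gap. Our efficient test also requires $\varepsilon\lesssim\alpha^2$. For estimation there is evidence that passing this point under moment assumptions alone is computationally hard [10], and we do not know whether the same is true for testing.

# APPENDIX

## A Background

We use the following standard facts. Below, $\sigma_i$ denotes independent random signs.

**(F1) Fuk–Nagaev inequality [13].** For at most $n$ independent centered variables with $\|Z_j\|_{L^p}\le b$,
$$
\mathbb P\Big(\Big|\sum_jZ_j\Big|>t\Big)\le Cnb^pt^{-p}+2e^{-ct^2/(nb^2)} .
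$$

**(F2) Symmetrization and contraction [12].** For independent integrable vectors $V_i$, a finite set $\mathcal V$ and a $1$-Lipschitz function $f$ with $f(0)=0$,
$$
\mathbb E\max_{v\in\mathcal V}\sum_i\big\{f(\langle V_i,v\rangle)-\mathbb Ef(\langle V_i,v\rangle)\big\}\le2\,\mathbb E\max_{v\in\mathcal V}\sum_i\sigma_i\langle V_i,v\rangle .
$$

**(F3) Matrix Chernoff inequality [17].** For independent $h_j\in\mathbb R^k$ with $\|h_j\|\le b$,
$$
\mathbb E\Big\|\sum_jh_jh_j^\top\Big\|_{\rm op}\le2\Big\|\sum_j\mathbb Eh_jh_j^\top\Big\|_{\rm op}+b^2\log k .
$$

**(F4) Chevet–Gordon inequality [9].** Let $\Gamma$ be a $d\times M$ matrix of independent $N(0,1/d)$ entries, and let $g\sim N(0,I_M)$. For a seminorm $F$ on $\mathbb R^M$ with $F(z)\le\Lambda\|z\|$, we have $\mathbb E\sup_{\|u\|=1}F(\Gamma^\top u)\le\Lambda+\mathbb EF(g)/\sqrt d$. Taking $F(z)=\|\langle\phi,z\rangle\|_{L^p}$ for a random vector $\phi$ gives
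$$
\mathbb E_\Gamma\sup_{\|u\|=1}\|\langle\Gamma\phi,u\rangle\|_{L^p(\phi)}\le\Lambda+C\,(\mathbb E\|\phi\|^p)^{1/p}/\sqrt d .
$$

**(F5) Moment comparisons.** Independent centered variables satisfy $\|\sum_jZ_j\|_{L^p}^2\le C\sum_j\|Z_j\|_{L^p}^2$, by the Marcinkiewicz–Zygmund and Minkowski inequalities. A quadratic polynomial $Q$ of Gaussian variables satisfies $\|Q\|_{L^p}\le C\|Q\|_{L^2}$ [12].

**(F6)** If $v\sim N(0,I_d/d)$, then $0.01\le\|v\|\le10$ with probability at least $0.97$.

We also use two elementary observations. By Minkowski's inequality, a vector whose $d$ coordinates have $L^p$ norm at most one satisfies $\mathbb E\|V\|^p\le d^{p/2}$. For $D\subseteq S$,
$$
U(S\setminus D)=U(S)-2\sum_{i\in D}r_i(S)+U(D). \tag{3}
$$

## B Proofs

### B.1 Proof of Theorem 4

Put $\tau=C_0R\sqrt{nL}+\sqrt d\,(n/\gamma)^{1/p}$, where $C_0\geq1$ is a sufficiently large constant.

**Lemma 10.** *Let $\zeta=\sum_{j\in I}\langle V_i,V_j\rangle$ with $i\notin I$. Then $\mathbb E(|\zeta|-\tau)_+\le C\gamma\tau$. The same holds for $\zeta=\sum_{j\in I}\sigma_j\langle V_i,V_j\rangle$. In that case the vectors need not be centered, provided $\|\langle V_j,u\rangle\|_{L^p}\le1$ for all unit $u$.*

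*Proof.* Condition on $V_i$ and apply (F1) with $b=\|V_i\|\le R$. Use $e^{-x}\le Cx^{-p/2}e^{-x/2}$ in the exponential term, and then $\mathbb Eb^p\le d^{p/2}$. For $t\ge R\sqrt n$ this gives
$$
\mathbb P(|\zeta|>t)\le Cnd^{p/2}t^{-p}+C(\sqrt d/R)^pe^{-ct^2/(nR^2)} .
$$
Integrate over $t\geq\tau$. The first term contributes $Cnd^{p/2}\tau^{1-p}\le C\gamma\tau$. Since $(\sqrt d/R)^p\le\gamma e^L$ and $C_0$ is large, the second contributes at most $C\gamma R\sqrt n$. ∎

Any real numbers satisfy $\max_{|D|\le\gamma n}\sum_{i\in D}|\zeta_i|\le\gamma n\tau+\sum_i(|\zeta_i|-\tau)_+$. For at most $n$ variables of the form in Lemma 10, whatever their dependence, we therefore have
$$
\mathbb E\max_{|D|\le\gamma n}\sum_{i\in D}|\zeta_i|\le C\gamma n\tau. \tag{4}
$$

Apply (3) with $S=[n]$. The first term satisfies $\mathbb EU([n])^2=2n(n-1)\mathbb E\langle V_1,V_2\rangle^2\le2n^2d$. The second is controlled by (4). It remains to bound the finite quantity $J=\mathbb E\max_{|D|\le\gamma n}|U(D)|$.

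For a uniformly random subset $I\subseteq[n]$,
$$
U(D)=4\,\mathbb E_I\Big\langle\sum_{i\in D\cap I}V_i,\sum_{j\in D\setminus I}V_j\Big\rangle .
$$
Fix $I$ and condition on $(V_j)_{j\notin I}$. Let $\mathcal V$ consist of the vectors $\pm\sum_{j\in D'}V_j$ with $D'\subseteq I^c$ and $|D'|\le\gamma n$. Put $\rho=\max_{v\in\mathcal V}\|v\|$ and $t=\rho\gamma^{-1/p}$. For $v\in\mathcal V$ and $D\subseteq I$ with $|D|\le\gamma n$,
$$
\sum_{i\in D}\langle V_i,v\rangle\le\gamma nt+\sum_{i\in I}(\langle V_i,v\rangle-t)_+ .
$$
By (1), each summand on the right has mean at most $\rho\gamma^{1/p'}$. By (F2), the conditional expectation of the maximum over $v$ and $D$ is at most
$$
2n\gamma^{1/p'}\rho+2\,\mathbb E\max_{v\in\mathcal V}\Big\langle\sum_{i\in I}\sigma_iV_i,\ v\Big\rangle .
$$
After removing the conditioning, the last term is at most $C\gamma n\tau$, by (4) with $\zeta_j=\sum_{i\in I}\sigma_i\langle V_j,V_i\rangle$.

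Moreover $\rho^2\le\gamma nR^2+\max_D|U(D)|$, so $\mathbb E\rho\le R\sqrt{\gamma n}+\sqrt J$. Since $1/p'\ge1/2$, we have $n\gamma^{1/p'}R\sqrt{\gamma n}\le\gamma n\tau$. Hence
$$
J\le C\gamma n\tau+Cn\gamma^{1/p'}\sqrt J,
$$
which gives $J\le C\gamma n\tau+Cn^2\gamma^{2/p'}$. Adding the three terms of (3) and dividing by $n^2$ proves the theorem. ∎

### B.2 Proof of Theorem 1

Let $Y_i=X_i\mathbf 1\{\|X_i\|\le R\}$, and let $U^0$ be the statistic $U$ formed from these clean vectors. Markov's inequality gives
$$
\mathbb P(\|X-\mu\|\ge R/4)\le q_0:=1000^{-p}\alpha^{p'} .
$$

**Lemma 11.** *Suppose $\|\mu\|\le R/2$ and $n\ge CN^+$. With probability at least $0.9$,*
$$
\big|U^0(S)-n^2\|\mu\|^2\big|\le\Delta:=\frac{n^2(\alpha^2+\|\mu\|^2)}{100}\quad\text{for all }|S|\ge n-13m. \tag{5}
$$

*Proof.* Put $\beta=\alpha+\|\mu\|$ and $\nu=\mathbb EY_1$. Truncation occurs with probability at most $q_0$, so Hölder's inequality gives
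$$
\|\nu-\mu\|\le q_0\|\mu\|+q_0^{1/p'}\le\beta/1000 .
$$
Let $\omega=2(1+\|\mu\|)$ and $V_i=(Y_i-\nu)/\omega$. These vectors satisfy the assumptions of Theorem 4, and $\omega\alpha\le2\beta$. Writing $U^V$ for their statistic,
$$
U^0(S)=|S|(|S|-1)\|\nu\|^2+2(|S|-1)\,\omega\sum_{i\in S}\langle V_i,\nu\rangle+\omega^2U^V(S).
$$
Since $\varepsilon$ and $1/n$ are small, the first term is within $0.003\,n^2\beta^2$ of $n^2\|\mu\|^2$.

Take $\gamma=13\varepsilon$. Bounding the full sum by its variance and the deleted part by Hölder's inequality,
$$
\mathbb E\max_S\Big|\sum_{i\in S}\langle V_i,\nu\rangle\Big|\le\|\nu\|\big(\sqrt n+n\gamma^{1/p'}\big).
$$
For the third term, $L\le C\log(\alpha^{p'}/\varepsilon)$, so the definitions of $R$, $N_2$ and $N_3$ give
$$
\frac{\gamma\tau}{n}\le C\alpha^2\big\{(N^+/n)^{1/2}+(N^+/n)^{1/p'}\big\}. \tag{6}
$$
Also $\sqrt d/n\le\alpha^2N^+/n$, $n^{-1/2}\le\alpha(N^+/n)^{1/2}$ and $\gamma^{1/p'}\le(13c_p)^{1/p'}\alpha$. By Theorem 4, the expected maxima of the second and third terms in absolute value sum to at most $10^{-4}n^2\beta^2$, once $c_p$ is small and $n/N^+$ is large. Markov's inequality and $0.005\,n^2\beta^2\le\Delta$ finish the proof. ∎

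With probability at least $1-4q_0$, fewer than $n/4$ clean points have $\|X_i-\mu\|\ge R/4$. On this event, step 1 does not reject under $H_0$, and it does reject if $\|\mu\|>R/2$. In the remaining cases, assume also (5), and let $O$ be the set of replaced indices.

Under $H_0$, the choice $S=[n]\setminus O$ gives $T\le\Delta<n^2\alpha^2/2$. Under $H_A$, for every admissible $S$ the choice $S'=S\setminus O$ gives $U(S')\ge n^2\|\mu\|^2-\Delta\ge0.98\,n^2\alpha^2$. Both conclusions hold for all replacements simultaneously. ∎

### B.3 Proof of Theorem 2

Step 1 is handled as in B.2, so assume $\|\mu\|\le R/2$ and (5).

**A spectral bound under the null.** Suppose $\mu=0$, and let $G^0$ be the clean Gram matrix with zero diagonal. Then $\|\langle Y_i,u\rangle\|_{L^p}\le1$ for all unit $u$. Take $\gamma=13\varepsilon$ in the definition of $\tau$. Call $i$ *heavy* if $\sum_j(G^0_{ij})^2>\tau_1^2$, where $\tau_1=C_1\tau$.

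By the Paley–Zygmund inequality, a heavy row has $|\sum_j\sigma_jG^0_{ij}|>\tau_1/2$ with conditional probability at least $3/16$. For large $C_1$, Lemma 10 therefore shows that each index is heavy with probability at most $\varepsilon/50$. With probability at least $0.98$, there are at most $m$ heavy indices.

Let $A$ be $G^0$ with the heavy rows and columns set to zero. Then $A=4\,\mathbb E_I[P_IAP_{I^c}]$, where $P_I$ is the coordinate projection onto a uniformly random subset $I$. Fix $I$, and for $j\notin I$ put $h_j=(\langle Y_i,Y_j\rangle)_{i\in I}$. We have
$$
\|P_IAP_{I^c}\|_{\rm op}^2\le\Big\|\sum_{j\notin I}h_jh_j^\top\mathbf 1\{\|h_j\|\le\tau_1\}\Big\|_{\rm op}.
$$
Given $(Y_i)_{i\in I}$, the $h_j$ are independent, and $\|\mathbb Eh_jh_j^\top\|_{\rm op}\le\|\sum_{i\in I}Y_iY_i^\top\|_{\rm op}$. Two applications of (F3) bound the expectation of the right side by $2n(2n+R^2\log d)+\tau_1^2\log n$. Thus
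$$
\mathbb E\|A\|_{\rm op}\le C\big(n+\tau\sqrt{\log(2nd)}\big)\le\Theta/100,
$$
using (6), $\varepsilon\le c\alpha^2$ and the assumption on $n$. So $\|A\|_{\rm op}\le\Theta/2$ with probability at least $0.98$.

**The filter deletes few points under the null.** Let $B$ consist of the heavy and the replaced indices, so $|B|\le2m$. In a round of step 2, split $u=u_g+u_b$ into its parts outside and inside $B$, and let $\Lambda=\|G_S\|_{\rm op}>\Theta$. Then
$$
\Lambda\|u_g\|^2=|u_g^\top G_Su|\le\tfrac12\Lambda\|u_g\|^2+\Lambda\|u_g\|\|u_b\| .
$$
Hence $\|u_g\|\le2\|u_b\|$, so $B$ receives at least a fifth of every score increase. No score exceeds one, so the total score is at most $5|B|\le10m$. The number of deletions is at most the total score, and step 3 does not reject.

**The final statistic.** Under either hypothesis, suppose the algorithm reaches step 4. We claim that
$$
\big|U(S^*)-n^2\|\mu\|^2\big|\le15\Delta. \tag{7}
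$$
For $m=0$ this is (5), so let $m\geq1$. Note that $\|G_S\|_{\rm op}\le\Theta$ and $m\Theta\le\Delta$.

Let $S_c=S\setminus O$, and let $D\subseteq S_c$ have $|D|\le m$. By (3) and (5), $|\sum_{i\in D}r_i(S_c)|\le3\Delta/2$. The columns in $S\cap O$ contribute at most $m\Theta$ more. Splitting $D$ by sign gives $\sum_{i\in D}|r_i(S)|\le5\Delta$.

At least $m$ of the indices removed in step 4 belong to $S_c$. Hence every $i\in S^*$ has $|r_i(S)|\le5\Delta/m$. For $E=S^*\cap O$, it follows that
$$
\Big|\sum_{i\in E}r_i(S^*)\Big|\le5\Delta+\sqrt2\,m\Theta\le6.5\Delta,\qquad |U(E)|\le\Delta .
$$
The set $S^*\setminus E$ is clean and has at least $n-13m$ elements. Now (3) and (5) give (7).

By (7), $U(S^*)\le0.15\,n^2\alpha^2$ under $H_0$ and $U(S^*)\ge0.7\,n^2\alpha^2$ under $H_A$. Under $H_A$, an earlier rejection is also correct. The failure probabilities sum to less than $1/5$. Each round deletes an index, which bounds the number of rounds. ∎

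### B.4 Proof of Theorem 5

Put $q=a^{p'}\le1/2$, $h=q^{-1/p}$ and $b=a/(1-q)\le2a$, so that $qh=a$. Both priors draw $v\sim N(0,I_d/d)$. Given $v$, and with $Z\sim N(0,I_d)$, an observation is
$$
X=\begin{cases}Z-bv&\text{with probability }1-q,\\ h(Z\pm v)&\text{with probability }q,\end{cases}
$$
with the plus sign under $\Pi_0$ and the minus sign under $\Pi_1$. The means are $0$ and $-2av$. Since $qh^p=1$, (F6) gives the first two conditions of the definition.

The component labels and the observations from the first component have the same joint law in both models, so let the two samples share them. Suppose there are $n_0$ such observations. Given these data, $v$ has law $N(\hat v,s^2I_d)$ with $s^2=1/(d+n_0b^2)$. Moreover,
$$
\mathbb E\big[\|\hat v\|^2\mid\text{labels}\big]=1-ds^2\le nb^2/d .
$$

Draw $w\sim N(0,s^2I_d)$, and use $v=\hat v+w$ in the null model and $v=\hat v-w$ in the alternative. The remaining observations, divided by $h$, are then i.i.d. $N(w+\hat v,I_d)$ and $N(w-\hat v,I_d)$ respectively. These laws have total variation distance at most $\|\hat v\|$. Under a maximal coupling of each observation, the expected number of disagreements is at most $qn\cdot2a\sqrt{n/d}$. This is at most $\varepsilon n/20$ when $n\le d\varepsilon^2/(1600\,a^{2+2p'})$. ∎

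### B.5 Proof of Theorem 6

Put $M=\lceil d^{p/2}\rceil$ and $q=(a^2d^{p/2-1})^{p'/2}\le1$. Under $\Pi_0$, an observation is $q^{-1/p}Z$ with probability $q$ and zero otherwise, where $Z\sim N(0,I_d)$.

Under $\Pi_1$, draw $\Gamma$ as in (F4) and let $X=\Gamma\phi$. Here $\phi$ equals each of the vectors $q^{-1/p}\sqrt d\,e_j$, $j\in[M]$, with probability $q/M$, and is zero otherwise. Then
$$
\mathbb E\|\phi\|^p=d^{p/2},\qquad\|\langle\phi,z\rangle\|_{L^p}\le\|z\|,\qquad\|\mathbb E\phi\|^2=q^{2/p'}d/M\ge a^2/2 .
$$
The first two conditions follow from (F4), Markov's inequality and (F6).

The columns of $\sqrt d\,\Gamma$ are independent standard Gaussian vectors. Replacing each repeated use of a column by a fresh Gaussian vector therefore turns the alternative sample into a null sample. The expected number of replacements is at most $n^2q^2/(2M)$. Using $pp'=p+p'$, we have $M/q^2\ge(\sqrt d/a^2)^{p'}$, which gives the third condition. ∎

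### B.6 Proof of Theorem 7

We first describe the skewed kernel. Matrices carry the Frobenius inner product.

**Lemma 12.** *Let $k\ge3$, let $\theta$ be uniform on the unit sphere of $\mathbb R^k$, and put $\xi=\sqrt k(\theta\theta^\top-I_k/k)$. For an independent copy $\xi'$, let $W=\langle\xi,\xi'\rangle$ and $\Psi(y)=\mathbb E[W\mathbf 1\{|W|>y\}]$. With constants independent of $k$:*

1. *$\mathbb E\xi=0$, $\|\xi\|^2=k-1$, and $\|\langle\xi,z\rangle\|_{L^p}\le C\|z\|/\sqrt k$.*
2. *$0\le\Psi(y)\le\min\{4y^2,12e^{-y/8}\}$ for all $y>0$, and $\Psi(y)\ge c$ on $[1,3/2]$.*

*Proof.* Write $\theta=g/\|g\|$ with $g$ standard Gaussian, and let $z_0$ be the symmetric traceless part of $z$. Then $\langle\xi,z\rangle=k^{-1/2}\mathbb E[g^\top z_0g\mid\theta]$. Jensen's inequality and (F5) give the moment bound. The other two identities are direct.

The variable $W$ has the law of $k\theta_1^2-1=\mathbb E[g_1^2-1\mid\theta]$. Hence $\mathbb EW=0$ and $\mathbb Ee^{W/4}\le\sqrt2$. Since $W\le8e^{W/8}$, we get $\Psi(y)\le12e^{-y/8}$.

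The density of $\theta_1^2$ is proportional to $x^{-1/2}(1-x)^{(k-3)/2}$. So $W$ has a nonincreasing density $f_W$ on its range $(-1,k-1)$, and $f_W(-1/2)\le2$. For $y\le1$,
$$
\Psi(y)=-\mathbb E[W\mathbf 1\{|W|\le y\}]=\int_0^yx\{f_W(-x)-f_W(x)\}\,dx\ge0,
$$
and this is at most $y^2$ if $y\le1/2$. For all $y$, we have $\Psi(y)\le\mathbb EW_+=\mathbb EW_-\le1$.

For $y\geq1$, $\Psi(y)=\mathbb E[W\mathbf 1\{W>y\}]\ge0$. On $[1,3/2]$ this is at least $\mathbb P(W>3/2)$. That probability is positive for each $k\ge3$ and converges to $\mathbb P(\chi^2_1-1>3/2)>0$. ∎

In particular, $\int_0^\infty\Psi(y)y^{-j}dy\le C$ for $j=0,1,2$.

**Construction.** Put $k=\lceil d_1/\lambda\rceil+1\geq3$. The definitions and assumptions of the theorem give
$$
\pi\le1,\qquad\pi\lambda=a^2,\qquad\pi^{2/p}\lambda^2=d_1,\qquad d_1\le\lambda k\le3d_1 . \tag{8}
$$
Define a measure on block types as follows.

- A *matrix* block of scale $s$ has density $s^{-2}$ on $\varepsilon\le s\le1$.
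- A *scalar* block of scale $s$ has density $s^{-2}\Psi(s/\varepsilon)$ on $0<s\le8\varepsilon\ell$.

The total mass $\Omega$ lies between $1$ and $C/\varepsilon$. Let $B=\lceil\Omega/\pi\rceil$, so $1\le B\pi/\Omega\le2$. Both priors draw $B$ independent types from the normalized measure, with scales $s_1,\ldots,s_B$. They also draw an independent matrix $\Gamma$ as in (F4), with $M=Bk^2$.

To generate an observation, form $\phi=(\phi_1,\ldots,\phi_B)$ with $\phi_b\in\mathbb R^{k\times k}$. The observation joins each block independently with probability $\pi$, and $\phi_b=0$ if it does not join block $b$. Under $\Pi_1$, a member of block $b$ has
$$
\phi_b=\sqrt{\lambda s_b}\,\xi\quad\text{(matrix block)},\qquad\phi_b=\sqrt{\lambda s_b}\,e_1e_1^\top\quad\text{(scalar block)},
$$
with a fresh copy of $\xi$ each time. Under $\Pi_0$, each $\phi_b$ is also multiplied by a fresh random sign. Finally,
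$$
X=\Gamma\phi+\big(C_2-\|\phi\|^2/d\big)_+^{1/2}Z,\qquad Z\sim N(0,I_d),
$$
with $Z$ independent and $C_2$ chosen next.

**Norms.** Average over the types as well. Then $\|\phi\|^2/(\lambda k)$ is a sum of independent variables in $[0,1]$, because $8\varepsilon\ell\le8/e<k$. Its mean is at most $2\{\ell+\int\Psi(y)y^{-1}dy\}\le C\ell$. Thus $\mathbb E\exp\{\|\phi\|^2/(\lambda k)\}\le e^{C\ell}$. Since $\lambda k\ell\le3d$, we can fix $C_2$ so that in both models
$$
\mathbb P(\|\phi\|^2>C_2d)\le\varepsilon^2,\qquad\mathbb E\|\phi\|^p\le Cd^{p/2}. \tag{9}
$$

**Means.** Every law drawn from $\Pi_0$ has mean zero. Under $\Pi_1$, the mean $\bar\phi$ of $\phi$ given the types satisfies
$$
\|\bar\phi\|^2=\pi^2\lambda\sum_{b\text{ scalar}}s_b .
$$
The expectation of this quantity is $a^2(B\pi/\Omega)\int_0^{8\ell}\Psi(y)y^{-1}dy\asymp a^2$. Its variance is at most $2\pi a^4\varepsilon\int\Psi\le C\varepsilon a^4$. Since $\varepsilon$ is small, $ca\le\|\bar\phi\|\le Ca$ with probability at least $0.99$. By (F6), $\mu=\Gamma\bar\phi$ then has norm at least $ca$ with conditional probability at least $0.97$.

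**Moments.** Fix the types. By Lemma 12 and (8), a matrix block satisfies
$$
\|\langle\phi_b,z_b\rangle\|_{L^p}^2\le C\pi^{2/p}\frac\lambda k\|z_b\|^2\le C\|z_b\|^2 .
$$
A scalar block satisfies
$$
\|\langle\phi_b,z_b\rangle\|_{L^p}^2\le8\pi^{2/p}\lambda\varepsilon\ell\,\|z_b\|^2=\frac{8\varepsilon d}\lambda\|z_b\|^2\le8\|z_b\|^2 .
$$
The blocks are independent. So (F5) gives $\|\langle\phi,z\rangle\|_{L^p}\le C\|z\|$ under $\Pi_0$, and also under $\Pi_1$ when $\|\bar\phi\|\le Ca$.

By (9), the types satisfy $\mathbb E[\|\phi\|^p\mid\text{types}]\le Cd^{p/2}$ with probability at least $0.99$. Then (F4) bounds all directional $L^p$ norms of $\Gamma\phi$ by $C$, with probability at least $0.99$ over $\Gamma$. The Gaussian term in $X$ adds at most a constant. This verifies the first two conditions of the definition.

**Near symmetry of an inner product.** Consider two members of one block, with the type integrated out. Under $\Pi_1$, let $f/\Omega$ be the density of their inner product in that block, divided by $\lambda$. Under $\Pi_0$, the density is the symmetrization $\{f(x)+f(-x)\}/(2\Omega)$.

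For a matrix block the value is $sW$. For $x>0$, the substitution $s=x/|W|$ shows that matrix blocks contribute
$$
x^{-2}\,\mathbb E\big[W\mathbf 1\{x\le|W|\le x/\varepsilon\}\big]=x^{-2}\{\Psi(x)-\Psi(x/\varepsilon)\}
$$
to $f(x)-f(-x)$. Scalar blocks contribute $x^{-2}\Psi(x/\varepsilon)\mathbf 1\{x\le8\varepsilon\ell\}$. Therefore
$$
\int_0^\infty|f(x)-f(-x)|\,dx\le\int_0^\infty\frac{\Psi(x)}{x^2}dx+\frac1\varepsilon\int_{8\ell}^\infty\frac{\Psi(y)}{y^2}dy\le C,
$$
because $\Psi(y)\le12\varepsilon$ for $y\ge8\ell$. The two laws of the inner product are thus within total variation distance $C/\Omega$.

**Coupling.** Let the two samples share all memberships. With the prior integrated out, the variables belonging to different blocks are independent. For each block with exactly two members, couple its inner products in the two models maximally, and draw its other variables from their conditional laws. Couple each remaining block arbitrarily.

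Call an index *bad* in any of three cases. In bounding their probabilities we use $n\pi\le c\varepsilon$.

1. It belongs to a block with at least three members. This has probability at most $B\pi(n\pi)^2\le Cc^2\varepsilon$.
2. It belongs to a two-member block whose inner product differs between the models. This has probability at most $B\pi\cdot n\pi\cdot C/\Omega\le Cc\,\varepsilon$.
3. It has $\|\phi\|^2>C_2d$ in either model. By (9), this has probability at most $2\varepsilon^2$.

For small $c$, the expected number of bad indices is at most $\varepsilon n/20$.

Condition on the latent vectors $\phi^{(1)},\ldots,\phi^{(n)}$ of both models. Integrating over $\Gamma$ and the noise, each sample is jointly Gaussian and centered, with $\mathbb E X_iX_j^\top=(H_{ij}/d)I_d$. For indices that are not bad, $H_{ii}=C_2d$ and $H_{ij}=\langle\phi^{(i)},\phi^{(j)}\rangle$ for $i\ne j$, and these numbers agree in the two models. The two subsamples on those indices have the same conditional law, so we can couple them to be equal. This proves the third condition. ∎

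### B.7 Proof of Theorem 8

The upper bound is Theorem 1. For the lower bound, put $a=2K_p^2\alpha$, which is at most $1/2$ by (2).

Suppose a matched pair at level $a$ exists, and divide all observations by $2K_p$. Each prior then gives probability at least $0.9$ to laws that satisfy (1) and the corresponding hypothesis. A successful test rejects the clean null mixture with probability at most $0.4$. It rejects any contamination of the alternative mixture with probability at least $0.6$.

Given an alternative sample, let the adversary draw the coupled null sample from its conditional law, and substitute it whenever at most $\varepsilon n$ points differ. By Markov's inequality, the result is within total variation distance $1/20$ of the null mixture. Hence no test is successful.

It remains to cover the three terms. For $N_1$, compare $N(0,I_d)$ with $N(\mu,I_d)$, where $\mu$ is uniform on $\{\pm a/\sqrt d\}^d$, and rescale as above. The chi-square divergence between the two laws of the sample is
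$$
\cosh(na^2/d)^d-1\le e^{n^2a^4/(2d)}-1 .
$$
So no test succeeds for $n\le cN_1$, even without contamination [3]. Theorem 5 excludes $n\le cN_2$.

For $N_3$, use the notation of Theorem 7. Since $p'\le2$, we have $\varepsilon/\pi\asymp N_3\ell^{-p'/2}\ge N_3/\ell$. It suffices to exclude $n\le c\varepsilon/\pi$, and there are four cases.

1. If $d_1<1$, then $\varepsilon/\pi\le\varepsilon a^{-2p'}\le a^{-p'}\le N_1$.
2. If $\lambda<\varepsilon d$, then $\varepsilon/\pi=\varepsilon\lambda/a^2\le N_2$.
3. If $d_1\ge1$ and $\lambda\ge d_1$, the identity $\lambda^{p-1}=d_1^{p/2}/a^2$ gives $a^2\le d_1^{1-p/2}\le\lfloor d_1\rfloor^{1-p/2}$. Apply Theorem 6 in dimension $\lfloor d_1\rfloor\geq d_1/2$, and pad the observations with zeros.
4. Otherwise, Theorem 7 applies. ∎

### B.8 Proof of Corollary 9 and Corollary 3

If $p=2$, Theorem 6 always applies and gives $n^*\ge cN_3$. Also $N_2\log(\alpha^2/\varepsilon)=N_3(\varepsilon/\alpha^2)\log(\alpha^2/\varepsilon)\le N_3$.

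If $p\ge3$, then $p'\le3/2$, so $N_3\le\varepsilon N_1^{3/2}=(N_1\cdot\varepsilon^2N_1^2)^{1/2}\le(N_1N_2)^{1/2}$.

If $p<3$, fix $\alpha$ and let $\varepsilon=d^{-1/4}$. Then $N_1+N_2\asymp d^{1/2}$, while $N_3\asymp d^{p'/2-1/4}$ has a larger exponent. This proves Corollary 9.

For the upper bound in Corollary 3, set $\varepsilon=4/(\eta n)$. Solving (2) and $n\ge CN^+$ for $n$ gives the stated sample size, up to a logarithm. Let $D(x)$ be the Hamming distance from the data $x$ to the acceptance region of Algorithm 1. It changes by at most one when an observation changes, so adding Laplace noise of scale $1/\eta$ makes it $\eta$-differentially private. By Theorem 1, with probability at least $4/5$, $D=0$ under $H_0$ and $D>4/\eta$ under $H_A$. Comparing the noisy value with $2/\eta$ gives error at most $1/5+e^{-2}/2<1/3$.

For the lower bound, the rejection probability of a private test changes by at most $\eta$ per changed observation. Under a matched pair with $\varepsilon=1/(\eta n)$, the two rejection probabilities therefore differ by at most $1/20$, whereas success requires a difference of $1/5$. The two-point pair of Section 3.2 then forces $n\ge c/(\eta\alpha^{p'})$. A private test can ignore extra observations, so we may enlarge $n$ by a constant factor until (2) holds. The constructions in B.7 now force $n\ge c\{N_1+N_2+N_3/\log(1/\varepsilon)\}$. Substituting $\varepsilon=1/(\eta n)$ and solving for $n$ gives the other three terms, up to a logarithm. ∎
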